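# What Can Deep Causal Transformers Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer whose dimension exceeds the vocabulary size can store the histogram of its input. We ask which statistics of this histogram remain computable when the dimension is far smaller and attention is causal. We first show that every statistic built by counting, sorting and truncating can be computed exactly, at every position, with constant depth and polylogarithmic dimension. Examples are the median, the least frequent token and the $k$-th most frequent token. The construction uses a short random seed, which the median does not need. We then show that the largest number of tokens in a range of consecutive values requires polynomial dimension at every constant depth. The same holds for the Kolmogorov–Smirnov distance of a text from Zipf's law. These lower bounds are unconditional, and they allow arbitrary weights, arbitrary MLPs and bounded error. They follow by extending the set disjointness argument from one layer to any number of layers.

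## 1 Introduction

Language models are often asked to reduce a long input to a single number. Yehudai et al. (2024) studied the simplest such requests and identified the vocabulary size $m$ as a key parameter. With dimension $m$, one layer can form the whole histogram. With much smaller dimension, one layer cannot find the count of the most frequent element (MFE). Their proof is a reduction from set disjointness, and they left open whether it extends to deeper models.

For MFE with unrestricted MLPs it does not. As they observe, one layer can count and a second can take the maximum. This leaves a broader question: for which counting tasks does depth remove the need to store the histogram? Consider the following prompt.

> *Here is a list of ages: 31 27 45 27 33 58 29. What is the median? What is the largest number of them that fit in a span of five years?*

Both questions are easy for bidirectional attention, because each token can compare itself with all the others. Language models, however, use a causal mask. A token knows its rank only among earlier tokens, and this rank goes out of date as the input continues. We prove that under the mask the two questions have very different complexity.

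**Counting and sorting take constant depth.** A causal transformer of constant depth and polylogarithmic dimension can track the element of any slowly changing rank in a set that undergoes insertions and deletions. It can therefore evaluate any fixed composition of counting, sorting and truncation (Theorem 4.1). The idea is that an update far from the answer shifts its rank in a known direction, while an update near the answer tells later positions where to look.

**Counting over ranges does not.** The second question asks for the Most Frequent Range. For ranges of length $s\le\min\{m/2,n\}$ in a context of length $n$, we show that $L$ layers require size at least

$$\frac{s^{1/(2\cdot 6^L)}}{28L}$$

(Theorem 5.1). The case $s=1$ is MFE. We obtain a bound of the same form for a statistic that, like MFE, depends on neither the order nor the names of the tokens. Thus vocabulary size is an obstacle to counting at every constant depth, even when the task is fixed in advance and the weights are unrestricted.

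## 2 Related Work

Besides their one-layer bound, the revised version of Yehudai et al. (2024) gives bounds for deep models in terms of Lipschitz constants. Behrens et al. (2024) and Shaffy et al. (2026) study counting mechanisms and parameter norms in one layer. Weiss et al. (2021) give histogram and sorting programs for unmasked attention, and we use their device of counting against an anchor position. Lower bounds for order statistics are known for streaming (Munro and Paterson, 1980), unique hard attention (Amiri et al., 2025) and a single softmax layer (Yu et al., 2026). Our construction borrows power-of-two time scales from Bentley and Saxe (1980), and the recovery of isolated elements from bucket sums from invertible Bloom filters (Eppstein and Goodrich, 2011).

Set disjointness was applied to one attention layer by Sanford et al. (2023). The work closest to our lower bound is Chen, Peng and Wu (2024). They prove a bound of $n^{2^{-4L}}$ for $L$-layer decoders that solve, without error, a function composition problem with a query at the end. We adopt their arrangement of the input in blocks of rapidly decreasing length. Our tasks have no query, are invariant to reordering, and remain hard with bounded error.

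Our proof also differs from theirs. It applies, once per layer, the Cauchy–Schwarz argument of Babai et al. (1992) in the form of the degree/discrepancy method of Sherstov (2009). These tools were used for multiparty disjointness by Lee and Shraibman (2009) and by Chattopadhyay and Ada (2008). The new point is that the correlation left after each application is a correlation with a computation that has one layer fewer.

## 3 Problem Setup

The input is $x_1,\dots,x_n\in[m]$, the count of token $j$ is $c_j$, and $N=mn$. A *word* is an integer of absolute value $N^{O(1)}$. Tuples of constant length are encoded as words, in lexicographic order.

**Transformers.** A causal transformer has $L$ layers, $h$ heads of dimension $d$, and $p$-bit floating-point numbers. The layer-0 state at position $t$ is a function of $(t,x_t)$. At position $t$, each head accumulates the numerator and denominator of its softmax average over positions $1,\dots,t$, from left to right. An MLP, which may be any function, maps the previous state and the head outputs to the next state. We call

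$$w=h(d+1)p$$

the *size* of the model. Our lower bound uses only the fact that, in each layer, a position makes one left-to-right scan of the previous layer with $w$ bits of memory.

**Counting queries.** A *table* is a multiset of words. A counting query starts from the table of input tokens and applies a fixed sequence of the following operations.

- **Map:** replace each entry by a function of it, or discard it according to its value.
- **Tally:** replace the table by the set of pairs (multiplicity, entry).
- **Cut:** from a table of $j$ entries, keep the $f(j)$ smallest. Here $f(0)=0$ and $f(j+1)-f(j)\in\{0,1\}$.

The query returns the sum, minimum or maximum of the final table. For example:

- MFE and the least frequent token that occurs are read from the maximum and minimum after Tally.
- The median is the maximum after Cut with $f(j)=\lceil j/2\rceil$.
- The $k$-th most frequent token is read from the maximum after Tally, negation, and Cut with $f(j)=\min\{j,k\}$.

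Trimmed sums, the most common count and the $k$-th highest distinct count are also counting queries.

**Two further tasks.**

- **Most Frequent Range (MFR).** For a fixed $s\le m/2$, return $\max_k|\{t: k<x_t\le k+s\}|$.
- **Profile Distance (PD).** Fix positive integers $\zeta_1,\dots,\zeta_m$ with sum $n$ and $\zeta_j\ge\zeta_{j+1}+2$. Writing $c_{(1)}\ge\dots\ge c_{(m)}$ for the sorted counts, return $\max_k\big|\sum_{j\le k}(c_{(j)}-\zeta_j)\big|$.

PD is $n$ times the Kolmogorov–Smirnov distance between the rank–frequency distribution and $\zeta$. Zipf's law, $\zeta_j=\lfloor C/j\rfloor$ with $C\ge 2m^2$, is one admissible reference.

## 4 Analyzing Counting Queries

**Theorem 4.1.** *Fix a counting query with $\nu\ge1$ operations and a constant $c$. There is a causal transformer with $O(\nu)$ layers and size $\mathrm{polylog}(N)$, whose weights depend on $O(\log^2N)$ random bits, with the following property. On every input, with probability at least $1-N^{-c}$, every position $t$ outputs the exact answer for $x_1,\dots,x_t$. For the median, no random bits are needed and there is no error.*

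The depth does not depend on $n$, on $m$, or on parameters such as $k$. The difficult operation is Cut, which we construct in this section. Appendix A completes the proof.

### 4.1 From Programs to Layers

In a *program*, each position holds polylogarithmically many words and may compute on them freely. In one *step*, position $t$ obtains polylogarithmically many *aggregates*. An aggregate is the sum or maximum of a specified word over the positions $i\le t$ that meet a constant number of conditions. Each condition is an equality or inequality between a word of $i$ and a word of $t$.

**Lemma 4.2.** *A program with $L$ steps can be executed exactly by an $L$-layer causal transformer of polylogarithmic size.*

The proof is in Appendix A. We use two consequences of the definition.

First, one position can simulate polylogarithmically many consecutive *virtual positions*. An aggregate over virtual positions splits into one aggregate per slot of a real position, with an extra condition on the virtual index.

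Second, a program can be run separately on every *group* of positions that share a key. One sum numbers the positions within each group, and equality of keys is then added to every aggregate.

### 4.2 Updates and Teams

Consider sets of words $S_0=\emptyset,S_1,S_2,\dots$. Each time $i$ is either idle or carries an *update* $(v_i,\delta_i)$ known to position $i$. The update inserts an absent value if $\delta_i=1$ and deletes a present value if $\delta_i=-1$. Define

$$R_t(v)=|\{u\in S_t:u\le v\}|.$$

Any position at or after $\tau$ can compute $R_\tau(v)$ with one sum. Also $|R_t(v)-R_i(v)|\le t-i$ for $i\le t$.

We add two idle virtual positions after each time and request answers only at the second one. Hence, at an answer time $t$, all updates so far occurred at times $i\le t-2$.

For a power of two $K$ and a multiple $\tau$ of $K$, the positions $\tau+1,\dots,\tau+K$ form the *team* $(\tau,K)$. Each position belongs to $O(\log N)$ teams. For each $K\le t$, position $t$ *consults* the last complete team, which has $\tau=K(\lfloor t/K\rfloor-1)$. For every $1\le i\le t-2$, some consulted team satisfies

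$$i\le\tau,\qquad t-\tau<2K,\qquad t-i<4K. \tag{1}$$

To see this, take $K$ to be the largest power of two that is at most $(t-i)/2$.

When a team member finds a value $u$, it checks that $u\in S_\tau$ and, if so, *posts* the pair $(u,R_\tau(u))$ in its state. A later position that knows $R_\tau(u)$ can then retrieve $u$ in one step.

Both constructions below follow the same plan. Position $t$ seeks the element $a$ of rank $r$ in $S_t$. For each consulted team, it computes a guess for $R_\tau(a)$ and retrieves a candidate $u$. It accepts $u$ if $R_t(u-1)<r=R_t(u)$. It therefore suffices that for one consulted team the guess is right and $a$ is posted.

The teams use $J=O(\log N)$ independent hash functions, each drawn from a pairwise independent family with $O(\log N)$-bit outputs. Truncating the outputs gives any needed power-of-two number of buckets.

### 4.3 The Minimum Under Deletions

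Attention cannot simply select the smallest inserted value, because an insertion does not know whether it is later deleted.

**Lemma 4.3.** *For every constant $c$, a program with $O(1)$ steps computes $\min S_t$ whenever $S_t\neq\emptyset$, with total failure probability at most $N^{-c}$.*

*Proof.* Each update computes $\rho_i=R_i(v_i)$. Fix $t$ and let $a=\min S_t$. Call an update $i\le t$ *shallow* if $\rho_i+i\le t+1$. Every update with $v_i\le a$ is shallow, since $R_t(v_i)\le1$.

Let $i^*$ be the last shallow update with $v_{i^*}\ge a$. It exists because $a$ was inserted. After $i^*$, no update has value $a$, and an update is shallow exactly when its value is below $a$. Take the team given by (1) for $i^*$. Then $a\in S_\tau$ and

$$R_\tau(a)=1-\sum_{\tau<i\le t,\ \rho_i+i\le t+1}\delta_i .$$

The right side needs one aggregate, and position $t$ uses it as its guess.

It remains to post $a$. Every team takes as its *pivot* $v$ the largest $v_i$ among updates with $\tau-4K<i\le\tau$ and $\rho_i\le4K$. This rule does not involve $t$. For our team, $i^*$ qualifies by (1), so $v\ge a$. Moreover $R_\tau(v)\le 8K$.

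For each hash function, split $\{u\in S_\tau:u\le v\}$ into $16K$ buckets and assign 16 buckets to each member. The member computes the size and the sum of a bucket by summing $\delta_i$ and $\delta_iv_i$ over updates with $i\le\tau$, $v_i\le v$ and the appropriate hash value. If the size is one, the sum is the element itself, and the member posts it.

Each hash function leaves $a$ alone in its bucket with probability at least $1/2$. So $a$ is posted with probability at least $1-2^{-J}$. A union bound over $t$ finishes the proof. □

**Corollary 4.4.** *With the same guarantee, any position $t$ can find, for $v$ and $\tau\le t$ of its choice, the smallest element of $S_\tau$ above $v$ and the largest element of $S_\tau$ that is at most $v$.*

*Proof.* Run Lemma 4.3 on the group of updates in each dyadic interval $I$ of values. Each update belongs to $O(\log N)$ groups. The last update in $I$ up to time $\tau$ holds $\min(S_\tau\cap I)$, or knows that this set is empty. Its result can be read by taking a maximum over pairs (time, result). The values above $v$ form a union of $O(\log N)$ dyadic intervals. The other direction is symmetric. □

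### 4.4 Tracking a Moving Rank

**Theorem 4.5.** *Suppose position $i$ knows a rank $r_i$, where $0\le r_i\le|S_i|$ and $|r_i-r_{i-1}|\le1$. For every constant $c$, a program with $O(1)$ steps computes the $r_t$-th smallest element of $S_t$ whenever $r_t\ge1$, with total failure probability at most $N^{-c}$. If there are no deletions, the program can be deterministic and always correct.*

*Proof.* Each update computes its *offset* $o_i=R_i(v_i)-r_i$. For a fixed value $v$, the quantity $R_i(v)-r_i$ changes by at most 2 per time step.

Fix $t$ and let $a$ be the answer. Call an update $i\le t$ *near* if $|o_i|\le2(t-i)$. The first update has $|o_i|\le1$ and is near. Let $i^*$ be the last near update.

For every later update, $R_t(v_i)-r_t$ is nonzero and has the sign of $o_i$. Thus $v_i<a$ if $o_i<0$, and $v_i>a$ otherwise. For the team given by (1) for $i^*$, we get $a\in S_\tau$ and

$$R_\tau(a)=r_t-\sum_{\tau<i\le t,\ o_i<0}\delta_i .$$

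This is the guess of position $t$.

Every team takes as its pivot $v$ the largest $v_i$ among updates with $\tau-4K<i\le\tau$ and $|o_i|\le8K$. For our team, $i^*$ qualifies, so the pivot exists. We have $|R_\tau(v)-r_\tau|<16K$ and $|R_\tau(a)-r_\tau|\le2(t-\tau)<4K$. Therefore

$$|R_\tau(a)-R_\tau(v)|<20K. \tag{2}$$

For each $K$ and each hash function, split all values into $64K$ buckets. Apply Corollary 4.4 to the updates in each bucket, using a second, independent collection of hash functions. Each team member takes 64 buckets per hash function. From each bucket at time $\tau$, it posts the smallest element above $v$ and the largest element that is at most $v$.

By (2), fewer than $20K$ elements of $S_\tau$ are on the same side of $v$ as $a$ and closer to $v$. If none of them shares a bucket with $a$, then $a$ is posted. This happens with probability greater than $1/2$ for each hash function. A union bound proves the first claim.

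Without deletions, we replace hashing as follows. Each insertion computes its arrival number in every dyadic interval that contains it. Call an interval *heavy* if it has at least $20K$ elements of $S_\tau$. Each heavy interval is witnessed by its insertion with arrival number $20K$. In one step, the team can therefore find the least right endpoint $e$ of a heavy interval lying above $v$. If there is none, let $e$ be the largest possible value.

By (2), if $a>v$ then $a\in(v,e]$. The interval $(v,e)$ contains no heavy interval. So $(v,e]$ is a union of $O(\log N)$ dyadic intervals, each with fewer than $20K$ elements. The team fetches all these elements by arrival number, 20 per member and interval, and posts them. Values at most $v$ are treated symmetrically. □

**Remark.** Theorem 4.5 also covers statistics that depend on order. Deleting each token a fixed time after its insertion gives the sliding-window median. Inserting the position of a token's first occurrence, and deleting it at the second occurrence, gives the first non-repeating token.

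## 5 Analyzing Most Frequent Range

In a counting query, a new token changes only a bounded number of table entries. A new token can change many range sums. We now show that this difference matters at every depth.

### 5.1 Polynomial Size Is Necessary

**Theorem 5.1.** *Suppose an $L$-layer causal transformer of size $w$, possibly with random weights, solves MFR with probability at least $2/3$ on every input of length $n$. Then*

$$w\ge\frac{\min\{s,n\}^{1/(2\cdot6^L)}}{28L}.$$

*The same bound holds for PD, with $m$ in place of $\min\{s,n\}$.*

For example, when $n=m=2s$, polylogarithmic size requires depth $\Omega(\log\log m)$.

We reduce from a problem that we call *Tree Disjointness*. A rooted tree has all its leaves at depth $L+1$, and each non-root node is marked or unmarked. The question is whether some root-to-leaf path has all $L+1$ of its non-root nodes marked. When $L=1$ and each depth-one node has one child, this is set disjointness.

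A *level encoding* consists of a fixed prefix, then one token for each non-root node, and then one fixed token. The nodes are listed level by level, deepest first. The token of a node depends only on that node and its mark.

**Theorem 5.2.** *For all $L,w\ge1$ there are a tree with $V$ non-root nodes, where $2V+1\le(28Lw)^{2\cdot6^L}$, and a distribution on its markings, with the following property. For every level encoding, every $L$-layer causal transformer of size $w$ decides Tree Disjointness with probability less than $2/3$.*

Appendix B contains the proof. The one-layer argument breaks down in deep models because the tokens of a later block have already read the earlier blocks, so the two sides are no longer independent. We use Cauchy–Schwarz to remove the messages that the earlier blocks send past that block. What remains involves only two copies of its states, and these have had one layer fewer to read. This permits an induction on depth.

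*Proof of Theorem 5.1.* Suppose the bound fails, and take the tree of Theorem 5.2. Then $2V+1\le\min\{s,n\}$ for MFR, and $2V+1\le m$ for PD.

Number the entries into and exits from non-root nodes in a depth-first traversal by $1,\dots,2V$. Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the two numbers of node $v$, and put

$$H(k)=|\{v\text{ marked}:\mathrm{in}(v)\le k<\mathrm{out}(v)\}|.$$

The nodes whose intervals contain $k$ lie on one path, and every root-to-leaf path arises for some $k$. Hence a fully marked path exists exactly when $\max_kH(k)=L+1$.

*MFR.* Node $v$ contributes the token $s+\mathrm{in}(v)$ if it is marked, and $s+\mathrm{out}(v)$ otherwise. The fixed tokens are one copy of each $\mathrm{out}(v)$ and $n-2V$ copies of $s$. For $0\le k<s$, the range $(k,k+s]$ contains exactly $n-V+H(k)$ tokens. A range with $k<0$ contains no more tokens than the range with $k=0$. A range with $k\ge s$ contains at most $V$ tokens. So the answer is $n-V+\max_kH(k)$.

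*PD.* Node $v$ contributes $\mathrm{in}(v)$ if it is marked, and $\mathrm{out}(v)$ otherwise. The fixed tokens have histogram $\zeta$, less one copy of each $\mathrm{out}(v)$. Then $|c_j-\zeta_j|\le1$, so the counts are already in sorted order. Also $\sum_{j\le k}(c_j-\zeta_j)=H(k)$. So the answer is $\max_kH(k)$.

In both cases, put one fixed token last and the others first. This gives a level encoding. By averaging, some fixed choice of weights succeeds with probability at least $2/3$ on the distribution of Theorem 5.2, a contradiction. □

### 5.2 When MFR Can Be Solved

**Proposition 5.3.** *For $L\ge2$, an $L$-layer causal transformer of size $m^{1/(L-1)}\,\mathrm{polylog}(N)$ solves MFR. Without the causal mask, two layers of size $\mathrm{polylog}(N)$ suffice.*

The proof is in Appendix B. The second statement shows that the obstacle in Theorem 5.1 is the mask.

## 6 Conclusion

A causal transformer does not need to store the histogram in order to count, sort and truncate it. Constant depth and polylogarithmic dimension suffice for every fixed composition of these operations. Maximizing over sums of consecutive counts requires polynomial dimension at every constant depth. So the dependence on vocabulary size found by Yehudai et al. for one layer disappears for a large class of counting tasks, and persists for a close relative of MFE.

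## 7 Limitations

The exponents in Theorem 5.1 and Proposition 5.3 do not match. For $n=m=2s$, the depth needed at polylogarithmic size lies between $\Omega(\log\log m)$ and $O(\log m/\log\log m)$. We do not classify all statistics of the histogram, and we do not know whether deletions can be handled in constant depth without a random seed. Our constructions use logarithmic precision, polynomially large attention scores and unrestricted MLPs. We make no claim that training finds them.

## A Proofs from Section 4

*Proof of Lemma 4.2.* Shift all compared words to be nonnegative. A strict inequality is a disjoint union of $O(\log N)$ equalities, one for each possible location of the first differing bit. Several equalities can be concatenated into one. At a polylogarithmic cost, it therefore suffices to aggregate words $y_i$ over the positions with $\kappa_i=\pi_t$, where $\kappa_i$ is a word of $i$ and $\pi_t$ is a word of $t$. Note that

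$$-(\kappa_i-\pi_t)^2=\big\langle(\kappa_i^2,\kappa_i,1),\,(-1,2\pi_t,-\pi_t^2)\big\rangle .$$

For a sum, give each position $i>1$ the score $-T(\kappa_i-\pi_t)^2$ and the value $(y_i,0,0,0)$. Give position 1 the score zero and the value $(0,1,\kappa_1,y_1)$. Suppose $b$ positions other than the first match, and their words sum to $Y$. For any constant $C$, suitable $T,p=O(\log N)$ make the head output

$$\frac{(Y,1,\kappa_1,y_1)}{b+1}$$

up to error $N^{-C}$. The MLP divides by the second coordinate, rounds, and adds $y_1$ to $Y$ if $\kappa_1=\pi_t$.

For a maximum, use the score $T\big(y_i-M(\kappa_i-\pi_t)^2\big)$ and the value $y_i$, where $M$ is an integer larger than twice the bound on $|y_i|$. If some position matches, the output rounds to the desired maximum. A sum in the same layer tells whether a match exists. Additional unused heads provide the dimensions needed to retain all stored words. □

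*Proof of Theorem 4.1.* We maintain the following invariant for each table of the query. Position $t$ holds a list of $O(1)$ insertions and deletions that turn the table for $x_1,\dots,x_{t-1}$ into the table for $x_1,\dots,x_t$, keeping multiplicities nonnegative. Each listed change gets a virtual position. For the initial table, the list is the insertion of $x_t$.

For Map, apply the function to each change. For Tally, compute the multiplicity of the changed entry with one sum. Delete its old pair and insert its new pair, omitting pairs of multiplicity zero.

For Cut, first turn the table into a set by representing an entry $v$ of multiplicity $\mu$ as $(v,1),\dots,(v,\mu)$. Apply Theorem 4.5 with $r_i=f(|S_i|)$, and call the result $a_i$ when $r_i\ge1$. On an insertion there are two cases.

- If the rank increases, the kept set gains either $v_i$ or $a_i$.
- If the rank is unchanged, the kept set either stays the same or exchanges $a_{i-1}$ for $v_i$.

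A deletion is the reverse of an insertion. So only $v_i$, $a_{i-1}$ and $a_i$ can enter or leave. Position $i$ fetches $a_{i-1}$ and tests these three values at times $i-1$ and $i$ by computing ranks. This yields the new list of changes.

The final sum is one aggregate. The final minimum or maximum is given by Lemma 4.3, after the same conversion to a set. Each operation takes $O(1)$ steps. Use independent hash functions for different operations, and take a union bound over their failure events on the correct intermediate tables. Each hash function takes $O(\log N)$ random bits. Lemma 4.2 converts the program into a transformer.

For the median, apply the deterministic part of Theorem 4.5 to the insertions $(x_t,t)$ with $r_t=\lceil t/2\rceil$. □

## B Proofs from Section 5

### B.1 Two Distributions with Equal Marginals

The next lemma is a form of the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015). We include its proof.

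**Lemma B.1.** *Let $\gamma\ge2$ and $q\ge1$ be integers, and let $b=\gamma q^2$. There are distributions $\varphi_0,\varphi_1$ on $\{0,1\}^b$ that have the same marginal on every set of at most $q$ coordinates, with $\varphi_1(0^b)=0$ and $\varphi_0(0^b)\ge1-7/\gamma$.*

*Proof.* Lagrange interpolation at the $q+1$ points $1,\gamma,4\gamma,\dots,q^2\gamma$ gives coefficients $\alpha_y$ such that $P(0)=\sum_y\alpha_yP(y)$ for every polynomial $P$ of degree at most $q$. We have $\alpha_1>0$ and

$$|\alpha_{\gamma i^2}|=\frac1{\gamma i^2-1}\prod_{j\in[q]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac1{\gamma i^2-1}\cdot\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}\le\frac4{\gamma i^2}.$$

So the negative coefficients have total absolute value $\theta\le7/\gamma$. Taking $P=1$ shows that the positive coefficients sum to $1+\theta$.

Let $\varphi_1$ give Hamming weight $y$ probability $\alpha_y/(1+\theta)$ when $\alpha_y>0$. Let $\varphi_0$ give weight $0$ probability $1/(1+\theta)$, and weight $y$ probability $|\alpha_y|/(1+\theta)$ when $\alpha_y<0$. Both are uniform given the weight. The probability of a pattern on at most $q$ coordinates, given the weight, is a polynomial of degree at most $q$ in the weight. Hence the marginals agree. □

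### B.2 The Tree and Its Markings

Put $Q=28Lw$ and $k_0=1$. For $j=1,\dots,L$ define

$$q_j=Qk_{j-1},\qquad \gamma_j=Q\,b_1\cdots b_{j-1},\qquad b_j=\gamma_jq_j^2,\qquad k_j=k_{j-1}b_j^2 .$$

Each node of depth $j-1$ has $b_j^2$ children, arranged in $b_j$ groups of size $b_j$. Each node of depth $L$ has one child. There are thus $k_j$ nodes of depth $j$ for $j\le L$.

Since $b_1\cdots b_{j-1}=\sqrt{k_{j-1}}$, we get $k_j=(Qk_{j-1})^6$, and so $k_L\le Q^{1.2\cdot6^L}$. Also $V\le3k_L$. Therefore $2V+1\le Q^{2\cdot6^L}$.

For a node $v$ and a *label* $\lambda\in\{0,1\}$, we define a distribution $\mathcal D_\lambda(v)$ on the marks of the proper descendants of $v$. Labels are auxiliary and are not part of the input. If $v$ has depth $L$, mark its child exactly when $\lambda=1$. If $v$ has depth $j-1<L$, do the following.

1. Mark one uniformly random child in each group, independently.
2. Draw the labels of these $b_j$ children from $\varphi_\lambda$ of Lemma B.1, with parameters $\gamma_j,q_j$. Give the other children independent uniform labels.
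3. Continue independently below every child, using its label.

The hard distribution gives the root a uniform label.

If the root has label 1, a fully marked path always exists, because $\varphi_1$ never produces the zero vector. If the root has label 0, such a path can exist only if some node with label 0, reached through marked nodes, draws a nonzero vector. Exactly $b_1\cdots b_{j-1}$ nodes of depth $j-1$ are reached through marked nodes. Consequently,

$$\Pr[\text{fully marked path}\mid\text{root label }0]\le\sum_{j=1}^L\frac{7\,b_1\cdots b_{j-1}}{\gamma_j}=\frac{7L}{Q}\le\frac14. \tag{3}$$

### B.3 The Induction on Layers

Fix a transformer and a level encoding. Let *block* $j$ consist of the tokens of the depth-$j$ nodes. Let $X_j$ be the input up to the end of block $j$. By causality, the states at positions of $X_j$ depend only on $X_j$.

An *$(\ell,W)$-test on $X_j$* is a deterministic procedure with $\ell$ rounds. In round $r$, it scans the layer-$(r-1)$ states of $X_j$ from left to right with a $W$-bit register, and records the final contents. The initial contents and the update rules may depend arbitrarily on the results of earlier rounds. At the end, the test outputs 0 or 1 as a function of the recorded results.

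If $k$ fixed tokens are appended to $X_j$, their states through layer $\ell$ can be computed in $\ell$ such rounds with $kw$ bits. In each round, run their $k$ scans in parallel over $X_j$. Then finish these scans over the appended tokens, whose previous states are already known.

Set $\eta_j=2^{-q_j/4}$ for $j\le L$, and $\eta_{L+1}=0$.

**Lemma B.2.** *Let $1\le j\le L+1$ and let $v$ have depth $j-1$. Fix all marks except those of the proper descendants of $v$. Every $(L+1-j,\,2wk_{j-1})$-test $F$ on $X_j$ satisfies*

$$\big|\mathbb E_{\mathcal D_0(v)}F-\mathbb E_{\mathcal D_1(v)}F\big|\le\eta_j .$$

*Proof.* We use downward induction on $j$. For $j=L+1$ the test has no rounds and is constant.

Let $j\le L$, and write $\ell=L+1-j$, $b=b_j$, $q=q_j$ and $W=2wk_{j-1}$. Let $z\in[b]^b$ specify the marked children of $v$. Let $\beta\in\{0,1\}^{b^2}$ list the labels of all its children, and let $u$ list the marks strictly below them. Write $\beta_z$ for the $b$ labels selected by $z$. The string $X_{j+1}$ depends only on $u$, and the tokens of block $j$ depend only on $z$.

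**Step 1: splitting a transcript.** The *transcript* $\sigma$ of $F$ lists, for every round, the register contents at the end of $X_{j+1}$ and at the end of $X_j$. There are at most $2^{2\ell W}\le2^{q/7}$ transcripts. A transcript determines the output and the rules of all scans. The indicator that transcript $\sigma$ occurs factors as

$$C_\sigma(u)\,A_\sigma(z,u).$$

Here $C_\sigma$ checks that each scan specified by $\sigma$ reaches the listed contents at the end of $X_{j+1}$. The factor $A_\sigma$ checks that each scan, resumed from those listed contents, passes through block $j$ and reaches the listed final contents.

The factor $A_\sigma$ depends only on the states of block $j$ through layer $\ell-1$. This block has $k_j$ tokens. For fixed $z$ and $z'$, the product

$$A_\sigma(z,u)\,A_\sigma(z',u)$$

is therefore an $(\ell-1,\,2wk_j)$-test on $X_{j+1}$.

Let $G_{z,z'}(\beta)$ be the expectation of this product over $u$, given $\beta$. To compare two vectors $\beta$ that differ at one child, condition on the marks below the other children and apply the induction hypothesis. Changing the labels one at a time gives

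$$|G_{z,z'}(\beta)-G_{z,z'}(0)|\le b^2\eta_{j+1}. \tag{4}$$

**Step 2: removing $C_\sigma$.** From now on, take $z,z',\beta$ independent and uniform, and draw $u$ given $\beta$ as before. Under $\mathcal D_\lambda(v)$, the triple $(z,\beta,u)$ has density $2^b\varphi_\lambda(\beta_z)$ relative to this distribution.

Put $\psi=2^{b-1}(\varphi_0-\varphi_1)$. The probabilities of $\sigma$ under the two labels differ by $2\Delta_\sigma$, where

$$\Delta_\sigma=\mathbb E\big[\psi(\beta_z)\,C_\sigma(u)\,A_\sigma(z,u)\big].$$

By Cauchy–Schwarz and $C_\sigma\in\{0,1\}$,

$$\Delta_\sigma^2\le\mathbb E_{\beta,u}\Big[\big(\mathbb E_z[\psi(\beta_z)A_\sigma(z,u)]\big)^2\Big]=\mathbb E_{z,z'}\,\mathbb E_\beta\big[\psi(\beta_z)\psi(\beta_{z'})\,G_{z,z'}(\beta)\big]. \tag{5}$$

**Step 3: comparing the two selections.** Fix $z,z'$ and let $t$ be the number of groups in which they agree. Given the $t$ shared labels, $\beta_z$ and $\beta_{z'}$ are independent and identically distributed. The conditional mean of $|\psi(\beta_z)|$ is at most $2^t$, and its overall mean is at most 1. Hence

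$$\mathbb E_\beta\,|\psi(\beta_z)\psi(\beta_{z'})|\le2^t .$$

If $t\le q$, Lemma B.1 shows that the conditional mean of $\psi(\beta_z)$ is zero. Then $\mathbb E_\beta[\psi(\beta_z)\psi(\beta_{z'})]=0$, so we may subtract the constant $G_{z,z'}(0)$ from $G_{z,z'}$ in (5). By (4), the inner expectation is at most $2^tb^2\eta_{j+1}$. If $t>q$, the inner expectation is at most $2^t\le4^t\,2^{-q-1}$.

The overlap $t$ is binomial with parameters $b$ and $1/b$. Thus $\mathbb E\,2^t\le e<3$ and $\mathbb E\,4^t\le e^3<22$, which gives

$$\Delta_\sigma^2\le3b^2\eta_{j+1}+11\cdot2^{-q}.$$

We also have $b^2\eta_{j+1}\le2^{-q}$. This is immediate for $j=L$. For $j<L$, it follows from $q_{j+1}/4\ge7b^2\ge q+\log_2b^2$. Therefore $|\Delta_\sigma|\le4\cdot2^{-q/2}$.

Summing over the accepting transcripts, and using $q\ge28$,

$$\big|\mathbb E_{\mathcal D_0(v)}F-\mathbb E_{\mathcal D_1(v)}F\big|\le2^{q/7}\cdot8\cdot2^{-q/2}\le2^{-q/4}.\qquad\square$$

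*Proof of Theorem 5.2.* The last token is fixed, so the transformer's decision is an $(L,w)$-test on $X_1$. By Lemma B.2 at the root, the decision equals the root label with probability at most $1/2+\eta_1/2\le1/2+2^{-8}$. By (3), the correct answer differs from the root label with probability at most $1/8$. The success probability is therefore at most $1/2+2^{-8}+1/8<2/3$. □

### B.4 Upper Bounds for MFR

*Proof of Proposition 5.3.* Maintain an array indexed by $0,\dots,m$. Token $x$ adds 1 at index $\max\{0,x-s\}$ and subtracts 1 at index $x$. The prefix sum through index $k$ is the number of tokens in $(k,k+s]$.

Build a tree of height $L-1$ and arity $B=\lceil(m+1)^{1/(L-1)}\rceil$ over this array. Summarize a node by the sum and the largest prefix sum of its segment. In step 1, each update computes the current summary of its leaf. In step $j+1$, it computes the summary of its ancestor at height $j$. To do so, it reads the summary of each of the $B$ children from the last update in that child, using zeros if there is none. After $L$ steps, the last update holds the answer. Each step uses $O(B)$ aggregates, so the proof of Lemma 4.2 gives size $B\cdot\mathrm{polylog}(N)$.

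Without the mask, the same heads aggregate over all positions. In the first layer, position $t$ counts the tokens in $[x_t,x_t+s)$. The second layer takes the maximum. This is the answer, because an optimal range can be shifted to begin at its smallest token. □
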